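# The Minimax Tracking Error of Time-Varying Optimization with a Measured Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-varying cost often depends on time through a parameter that can be measured. The usual way to exploit this measurement is to estimate its time derivatives, and the resulting accuracy is limited by how many of these derivatives exist.

We show that this limit belongs to the method rather than to the problem. With one gradient evaluation every $h$ time units, a solution map with $s$ bounded derivatives can be tracked with error $O(h^s)$ along any Lipschitz parameter trajectory. We determine the best error achievable by any deterministic algorithm as an explicit function of $h$, the condition number $\kappa$, the number of parameters $p$, and the measurement noise. The upper and lower bounds match up to constants when $\kappa\le e^{\sqrt p}$, and up to a power of $\log\log\kappa$ otherwise. The optimal algorithm is a cascade of derivative estimators running at different rates.

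## I. Introduction

Many control and signal processing tasks require the minimizer of a cost $f(x,\theta)$ whose parameter $\theta(t)$ changes while the computation is running [17]. The parameter may be a plant state, a load, or a reference. Its present value is measured, but its future is unknown.

Marchi, Bunton, Silvestre, and Tabuada [13] address this problem in continuous time by connecting a static optimization algorithm to a cascade of dirty derivatives. Their tracking error can be made arbitrarily small by raising the gain of the estimator. They point out that noise and discrete implementation limit this gain, and they leave open the case where $\theta$ reacts to $x$. This raises two questions. How accurately can the minimizer be tracked under these restrictions? Is estimating the time derivatives of $\theta$ the right way to do it?

One line of work relies on regularity in time. With sampling period $h$, gradient descent has error $O(h)$ [16], and the optimal error for a Lipschitz minimizer is of order $h\sqrt\kappa$ [12]. Prediction-correction methods reach $O(h^2)$ [18], and extrapolation reaches $O(h^k)$ when the trajectory has $k$ bounded derivatives [1], [10]. Exact tracking is possible given a model of the time variation [3], [20]. None of these guarantees improves on $O(h)$ for a general Lipschitz parameter.

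A second line of work relies on regularity in the parameter. Real-time and advanced-step model predictive control correct a precomputed solution using its sensitivity to $\theta$ [5], [21], [8], and higher-order predictors appear in [11]. Expensive derivatives are refreshed less often than cheap ones in multi-level iterations [4] and in lazy Hessian and tensor methods [6], [7]. Our algorithm uses both ideas. To our knowledge, it was not known what they can achieve when the sensitivities must be computed from the same gradient budget as the solution.

We make three contributions. 1) We turn a linearly convergent static algorithm into a tracker whose order equals the smoothness of the solution map, even if $\theta$ is only Lipschitz. The guarantee is global, holds in closed loop, and has a noise gain independent of $h$. 2) We prove matching lower bounds for all deterministic algorithms, which identify the minimax error as the noise level plus the quantity $\Phi$ in (2). 3) We show that extrapolation in time alone cannot exceed the temporal order, and we determine when it is optimal.

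## II. Problem Statement

Let $\mathcal X$ be a real, separable, infinite-dimensional Hilbert space, as is customary for dimension-free bounds [15], [12]. The upper bound also holds for $\mathcal X=\mathbb R^n$. Consider a cost $f:\mathcal X\times\mathbb R^p\to\mathbb R$, a trajectory $\theta:\mathbb R_{\ge0}\to\mathbb R^p$, and integers $k,s\ge1$.

**Assumption 1.** Each $f(\cdot,\theta)$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\kappa=L/\mu\ge4$.

**Assumption 2.** The solution map $x^*(\theta)=\operatorname{argmin}_x f(x,\theta)$ is $C^s$, and $\|D^jx^*\|\le1$ for $1\le j\le s$ in the operator norm of multilinear maps.

**Assumption 3.** The derivative $\theta^{(k-1)}$ is Lipschitz, and $\|\theta^{(j)}\|_\infty\le1$ for $1\le j\le k$.

At each time $ih$, an algorithm does the following, in order:

1. It receives a measurement $y_i$ with $\|y_i-\theta(ih)\|\le\varepsilon$.
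2. It makes one *call*: it chooses any pair $(z_i,\vartheta_i)$ and receives $\nabla_xf(z_i,\vartheta_i)$.
3. It outputs $x_i$.

Its choices are arbitrary deterministic functions of what it has received and of the constants of the problem. Only calls are counted, and arithmetic is exact and free. We assume $\varepsilon\le1$ and $h\sqrt\kappa\le1$, and study

$$\mathcal E=\inf_{\text{algorithms}}\ \sup_{f,\theta,y}\ \limsup_{i\to\infty}\|x_i-x^*(\theta(ih))\|. \tag{1}$$

The answer is expressed through a sequence of time scales. Let $\ell=1+\log p$ and

$$\tau_0=h\sqrt\kappa,\qquad \tau_m=\min\{1,\tau_0\,p^m\ell\}\quad(m\ge1).$$

Below saturation, $\tau_m$ is roughly the time needed to refresh the tensor $D^mx^*$. Define

$$\Phi_m=\tau_m^{\,s-m}\prod_{j<m}\tau_j^{\,k},\qquad \Phi=\max_{0\le m<s}\Phi_m. \tag{2}$$

We write $\Phi^-$ for the same quantity with $\ell$ replaced by $1$. The letters $c,C$ denote positive constants that depend only on $k$ and $s$ and may change from line to line.

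## III. Derivative Estimation

We need one estimator in time and one in the parameter. For the first, let $\Delta$ be a multiple of $h$ and let $a\ge(k-1)\Delta$ be a sampling time. The *predicted path* $\pi$ is the polynomial of degree less than $k$ that interpolates the measurements at $a,a-\Delta,\dots,a-(k-1)\Delta$. Its coefficients estimate the derivatives of $\theta$, and $1/\Delta$ plays the role of the gain in [13].

**Lemma 1.** Let $\Delta\le\bar\Delta$, $0\le m<s$, and $t\in[a,a+3\Delta]$. Then

$$\|\pi(t)-\theta(t)\|\le C(\Delta^k+\varepsilon). \tag{3}$$

Let $G$ be the polynomial of degree less than $s-m$ that interpolates $D^mx^*(\pi(\cdot))$ at the nodes $t_j=a+j\Delta/s$, $1\le j\le s-m$. Then, for some $C'$ depending only on $k,s,\bar\Delta$,

$$\|G(t)-D^mx^*(\pi(t))\|\le C'(\Delta^{s-m}+\varepsilon). \tag{4}$$

*Proof.* The Taylor polynomial of $\theta$ of degree $k-1$ at $a$ differs from $\theta$ by at most $C\Delta^k$ on $[a-(k-1)\Delta,a+3\Delta]$. Hence $\pi$ is this Taylor polynomial plus the interpolant of data of size at most $C(\Delta^k+\varepsilon)$. This proves (3), and also gives $\Delta^j\|\pi^{(j)}(t)\|\le C'(\Delta^j+\varepsilon)$ for $1\le j\le s$.

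Put $F=D^mx^*\circ\pi$ and $r=s-m$. By the chain rule and Assumption 2,

$$\Delta^r\|F^{(r)}\|\le C\sum_{\substack{j_1+\dots+j_q=r\\ j_l\ge1}}\ \prod_{l=1}^q\Delta^{j_l}\|\pi^{(j_l)}\|\le C'(\Delta^r+\varepsilon).$$

The Lagrange remainder formula, applied to linear functionals of $F$, gives (4). ∎

**Remark 1.** The exponent in (4) does not involve $k$. The predicted path is smooth even when the true path is not.

The second estimator is a finite difference with step $\delta=\tau_0p^{-s}$.

**Lemma 2.** Let $v\in\mathbb R^p$ and $0\le m<s$. There is a set of at most $(sp)^m$ points, all within distance $s^2\delta$ of $v$, with the following property. Values of $x^*$ at these points with error at most $e$ determine $D^mx^*(v)$ with error at most

$$Cp^m\delta^{-m}(\delta^s+e). \tag{5}$$

If $e\le\delta^s$, this is at most $C\tau_0^{s-m}$.

*Proof.* Each of the $p^m$ partial derivatives involves at most $m$ coordinates. Interpolate $x^*$ on the grid with offsets $0,\delta,\dots,(s-1)\delta$ from $v$ in these coordinates, and differentiate the interpolant at $v$. This rule is exact for polynomials of degree less than $s$, and the absolute values of its weights sum to at most $C\delta^{-m}$. The Taylor remainder on the grid is at most $C\delta^s$. Summing over the $p^m$ entries gives (5). The last claim follows from $p^m\delta^{s-m}\le\tau_0^{s-m}$. ∎

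## IV. A Multirate Framework for Time-Varying Optimization

The static algorithm enters through one operation. A *halving* takes $(z,\vartheta)$ and returns $z'$ with $\|z'-x^*(\vartheta)\|\le\frac12\|z-x^*(\vartheta)\|$. After $n$ calls, the accelerated gradient method has optimality gap at most $2L\|z-x^*(\vartheta)\|^2/(n+1)^2$ [2, Theorem 4.4]. By strong convexity, a halving therefore costs at most $4\nu$ calls, where $\nu=\lceil\sqrt\kappa\rceil$.

Let $M$ be the smallest $m\ge1$ such that $m=s$ or $\tau_m=1$. Fix an integer $\Lambda\ge2$, to be chosen in terms of $k$ and $s$, and set

$$\Delta_0=\Lambda^2\nu h,\qquad \Delta_m=\Delta_0\,p^m\lceil\ell\rceil\quad(1\le m\le s).$$

For $m<M$ we have $\tau_m\le\Delta_m\le4\Lambda^2\tau_m$. The algorithm consists of $M+1$ processes, which take turns making calls.

*Level $m$*, for $0\le m<M$, works in consecutive epochs of length $\Delta_m$. At the start of an epoch it forms the predicted path $\pi_m$ with $\Delta=\Delta_m$. During the epoch it estimates $D^mx^*(\pi_m(t_j))$ at the nodes of Lemma 1, using Lemma 2. At the end it publishes $\pi_m$ and the polynomial $G_m$ that interpolates these estimates.

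The *auxiliary process* works in epochs of length $\Delta_s$. It estimates the derivatives of $x^*$ of orders $0,\dots,s-1$ at the measurement taken at the start of the epoch. It then publishes the resulting Taylor polynomial $P$.

A process is idle until it has the measurements it needs, and all published objects are initially zero. The latest publications define a cascade of models, with $A_M=0$ and

$$A_m(t,v)=G_m(t)+\int_0^1A_{m+1}\big(t,\pi_m(t)+\lambda(v-\pi_m(t))\big)[v-\pi_m(t)]\,d\lambda. \tag{6}$$

The bracket denotes insertion of a vector into a multilinear map. For $m=0$ only, we project the integral onto the ball of radius $\|v-\pi_0(t)\|$ about the origin. The output is

$$x_i=A_0(ih,y_i).$$

The values of $x^*$ needed in an epoch are computed from the objects available at its start. Level 0 obtains the value at a new point $\pi_0^{\rm new}(t_j)$ by $\Lambda$ halvings starting from $A_0(t_j,\pi_0^{\rm new}(t_j))$. Every other process obtains the value at $v$ by $\Lambda\lceil\ell\rceil$ halvings starting from $P(v)$.

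An epoch of length $\Delta$ thus requires at most $C\Delta/(\Lambda h)$ calls, and at least $\Delta/((s+1)h)-1$ are available. The schedule is feasible for large $\Lambda$.

**Theorem 1.** For a suitable $\Lambda=\Lambda(k,s)$, under Assumptions 1–3 this algorithm satisfies

$$\limsup_{i\to\infty}\|x_i-x^*(\theta(ih))\|\le C(\varepsilon+\Phi).$$

*Proof.* The cascade is only evaluated at times $t$ between the present and $\Delta_0$ time units ahead. Such a time lies within $3\Delta_m$ of the start of the epoch that produced $(\pi_m,G_m)$, so Lemma 1 applies at every level. In the first two steps we assume $\varepsilon\le\tau_0^k$.

*Step 1: the values used by levels $m\ge1$.* Let $B$ denote quantities bounded by $(\Lambda p)^C$, with $C$ independent of $\Lambda$. Let $e$ be the largest error among the values used to build $P$. By (3) and Assumption 3, every point $v$ at which $P$ is used lies within $B\tau_0$ of its center. Taylor's theorem, (5), and $\tau_0=p^s\delta$ give

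$$\|P(v)-x^*(v)\|\le B(\delta^s+e).$$

For large $\Lambda$ we have $2^{-\Lambda\ell}B\le1/4$ for every $p$. Each value computed from $P$ then has error at most $(\delta^s+e)/4$. This includes the values used to build the next $P$, so eventually all these errors are at most $\delta^s$.

*Step 2: the cascade.* Constants may now depend on $\Lambda$. Choose $r_m=C(\tau_m^k+\varepsilon)$, with one constant $C\ge1$ for all $m$, so that (3) gives $\|\pi_m(t)-\theta(t)\|\le r_m$. Define

$$E_m=\sup_{\|v-\theta(t)\|\le r_m}\|A_m(t,v)-D^mx^*(v)\|.$$

Then $E_M\le1$. Equation (6) is an identity when $A_m$, $G_m(t)$, and $A_{m+1}$ are replaced by $D^mx^*$, $D^mx^*(\pi_m(t))$, and $D^{m+1}x^*$. Its segment of integration lies in the ball of radius $r_m\le r_{m+1}$ about $\theta(t)$. Step 1 and Lemmas 1 and 2 therefore give, eventually,

$$E_m\le C(\tau_m^{s-m}+\varepsilon)+C\tau_m^kE_{m+1},\qquad 1\le m<M. \tag{7}$$

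Unrolling this recursion yields

$$r_0E_1\le C\Big(\varepsilon+\sum_{m=1}^{M-1}\Phi_m+\prod_{j<M}\tau_j^k\Big)\le C(\varepsilon+\Phi). \tag{8}$$

Here the product equals $\Phi_M$ if $M<s$, and is at most $\Phi_{s-1}$ if $M=s$.

*Step 3: level 0.* Let $\varepsilon\le1$ be arbitrary and let $\|v-\theta(t)\|\le r_0$. Since $x^*$ is 1-Lipschitz, the increment $x^*(v)-x^*(\pi_0(t))$ lies in the ball onto which we project. The projected integral therefore approximates it with error at most $\min\{2r_0E_1,4r_0\}$. This is eventually at most $C(\varepsilon+\Phi)$: use (8) if $\varepsilon\le\tau_0^k$, and $r_0\le C\varepsilon$ otherwise.

Let $e_0$ be the largest error among the values used to build $G_0$. By (4),

$$\|A_0(t,v)-x^*(v)\|\le C_0e_0+C(\varepsilon+\Phi), \tag{9}$$

where $C_0$ bounds the sum of the absolute interpolation weights and is independent of $\Lambda$. By (3), inequality (9) applies to the starting points of the next epoch. If $2^{-\Lambda}C_0\le1/2$, the next value of $e_0$ is at most $e_0/2+C(\varepsilon+\Phi)$. Hence $\limsup e_0\le C(\varepsilon+\Phi)$. Applying (9) with $t=ih$ and $v=y_i$ concludes the proof. ∎

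**Remark 2.** Recursion (7) has the same form as the error recursion of the dirty-derivative cascade in [13]. Here the stages estimate derivatives with respect to the parameter, and each has its own bandwidth $1/\Delta_m$.

**Remark 3.** The algorithm does not use $\varepsilon$, and its memory does not grow with time. The theorem holds for every realized trajectory, so $\theta$ may depend on past outputs. For example, it applies with $k=1$ to any closed loop $\dot\theta=F(t,\theta,x)$ with $\|F\|\le1$, without a condition on the loop gain.

## V. Fundamental Limits

The lower bounds use a tree of possible parameter trajectories. It has $N$ leaves whose minimizers are orthogonal, and the algorithm makes only about $N\sqrt\kappa$ calls in the whole tree. We first show that this is not enough to locate all the minimizers accurately.

### A. A resisting oracle

We use a block version of Nesterov's tridiagonal quadratic [15] and the adaptive rotation of Nemirovski and Yudin [14]. Let $\mathcal H_N$ be the space of square-summable sequences $(w_0,w_1,\dots)$ in $\mathbb R^N$, and let $S$ be the right shift. Define

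$$H=\alpha I-\beta(S+S^*),\qquad \alpha=\tfrac{L+\mu}2,\quad\beta=\tfrac{L-3\mu}4.$$

Then $2\mu I\preceq H\preceq(L-\mu)I$. With $\kappa'=(\kappa-1)/2$, the number $\rho=(\sqrt{\kappa'}-1)/(\sqrt{\kappa'}+1)$ satisfies

$$\beta(1+\rho^2)=\alpha\rho,\qquad \log(1/\rho)\le C/\sqrt\kappa. \tag{10}$$

The map $Ku=\sqrt{1-\rho^2}\,(u,\rho u,\rho^2u,\dots)$ is an isometry. By (10), $HKu$ belongs to the space $W_0$ of sequences supported at index $0$.

Call a subspace $W$ *admissible* if it is finite-dimensional, consists of finitely supported sequences, contains $W_0$, and is invariant under $S^*$. If $w\in W$, then $W+\mathbb RSw$ is admissible and contains $Hw$. Define the symmetric matrix $\Sigma(W)$ by $u^\top\Sigma(W)u=\operatorname{dist}(Ku,W)^2$. Then $0\preceq\Sigma(W)\preceq I$, and Lemma 3 in the appendix gives

$$\det\Sigma(W)=\rho^{2\dim W}. \tag{11}$$

Given a map $\varphi:\mathbb R^p\to\mathbb R^N$, the oracle stores an admissible $W$, an isometry $U:W\to\mathcal X$, and a finite-dimensional subspace $J\perp UW$. Initially $W=W_0$ and $J=\{0\}$. To *register* $z\in\mathcal X$, it enlarges $J$ so that $z=Uw+z'$ with $w\in W$ and $z'\in J$.

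To answer a call $(z,\vartheta)$, it registers $z$, replaces $W$ by $W+\mathbb RSw$, and extends $U$ with range orthogonal to $J$. It returns

$$U\big(Hw-HK\varphi(\vartheta)\big)+2\mu z'. \tag{12}$$

After finitely many calls, we can extend $U$ to an isometry on $\mathcal H_N$ with range orthogonal to $J$. Put $\mathbf H=UHU^*+2\mu(I-UU^*)$ and $g_0=UK\varphi$. All past answers are gradients of

$$\tfrac12\langle x-g_0(\theta),\mathbf H(x-g_0(\theta))\rangle, \tag{13}$$

and every registered vector $z$ satisfies

$$\|z-g_0(\theta)\|^2\ge\varphi(\theta)^\top\Sigma(W)\varphi(\theta)\quad\text{for all }\theta. \tag{14}$$

### B. A tree of trajectories

Fix $0\le m<s$ with $p\ge m+1$. For $m\ge1$, let $d=\lfloor(p-1)/m\rfloor\ge p/(2m)$ and $N=d^m$. For $m=0$, let $N=1$. Write $\theta=(\xi,\eta_0,\dots,\eta_{m-1},\dots)$ with $\xi\in\mathbb R$ and $\eta_j\in\mathbb R^d$. The remaining coordinates of the trajectory stay at zero.

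Choose $\gamma\in(0,1]$ and $\ell'\in\{1,\ell\}$. Let $T_j=\gamma\tau_j$, where $\tau_j$ is computed with $\ell'$ in place of $\ell$, and let $R=h\lceil4T_m/h\rceil$. *Round $n$* is the time interval $[2nR,2(n+1)R)$, with midpoint $\bar t_n$. *Slab $n$* is the set $\{nR\le\xi<(n+1)R\}$, with center $\bar\theta_n=(\bar t_n/2,0)$.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. In round $n$, unit vectors $u_0,\dots,u_{m-1}$ specify the trajectory

$$\xi(t)=t/2,\qquad \eta_j(t)=c_1T_j^k\,\chi\Big(\frac{t-\bar t_n}{T_j}\Big)u_j. \tag{15}$$

Measurements are exact. Each slab has its own oracle, with

$$\varphi(\theta)=c_1T_m^{s-m}\,\chi\Big(\frac{\|\theta-\bar\theta_n\|}{T_m}\Big)\,\eta_0\otimes\dots\otimes\eta_{m-1},$$

where the empty product is $1$.

For small $c_1=c_1(k,s)$, trajectory (15) satisfies Assumption 3. The tensor product is a multilinear map of norm one, and the derivatives of $\chi(\|\cdot\|)$ have dimension-free bounds. By the Leibniz rule, we can therefore also ensure $\|D^j\varphi\|\le Cc_1T_m^{s-j}\le\frac12$ for $j\le s$. Finally, $\|\theta(\bar t_n)-\bar\theta_n\|\le T_m/2$ for small $c_1$, so

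$$\varphi(\theta(\bar t_n))=\Gamma\,u_0\otimes\dots\otimes u_{m-1},\qquad \Gamma=c_1^{m+1}T_m^{s-m}\prod_{j<m}T_j^k. \tag{16}$$

During round $n$ we *close* slab $n$ by fixing a cost $f_n$ consistent with all answers of its oracle. Later calls in that slab use $f_n$. Its minimizer will vanish wherever $\varphi$ does. On slab $n$ the final cost is

$$f=\omega f_n+(1-\omega)\mu\|x\|^2,\qquad \omega=\chi\Big(\frac{\xi-\bar t_n/2}{2T_m}\Big),$$

and the algorithm receives the corresponding combination of gradients. For $\xi<0$ we set $f=\mu\|x\|^2$. Since $\omega=1$ on the support of $\varphi$, this gluing preserves smoothness, Assumption 1, and the minimizers.

Restrict each $u_j$ to the $d$ coordinate vectors, and simulate the algorithm on the resulting trajectories up to time $\bar t_n$. Common initial segments are simulated once, and calls from all branches go to the same oracles. We then retain one branch and finish the round on it. The vector $u_j$ has no effect up to time $\bar t_n-T_j$, so a round generates at most

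$$\frac{2R}h+\sum_{j<m}d^{m-j}\Big(\frac{T_j}h+1\Big)\le CN(1+\gamma\ell'\sqrt\kappa)=:Q \tag{17}$$

calls, with $C$ independent of $\gamma$.

Call round $n$ *good* if slab $n$ has received at most $2Q$ calls when the round starts. There are infinitely many good rounds. Otherwise, for some $n_0$ and all $n\ge n_0$, slabs $n_0,\dots,n$ would receive more than $2Q(n-n_0)$ calls before round $n$, while only $nQ$ calls have been made.

In a round that is not good, we close the slab with (13) and follow any branch. In a good round, $\dim W\le N+3Q$. Since the algorithm is deterministic, its run on the final cost and trajectory is the concatenation of the retained branches.

### C. Lower bounds

**Theorem 2.** $\mathcal E\ge c(\varepsilon+\Phi^-)$.

*Proof.* Take $f=\mu\|x-\xi e\|^2$ for a unit vector $e$. The constant parameters $(\pm\varepsilon,0)$ both admit the measurements $y_i=0$. Hence $\mathcal E\ge\varepsilon$.

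Now take $\gamma=\ell'=1$. In a good round, simulate the whole tree and register its $N$ outputs at time $\bar t_n$. By the arithmetic-geometric mean inequality, (10), (11), and (17),

$$\tfrac1N\operatorname{tr}\Sigma(W)\ge\rho^{2(N+3Q)/N}\ge c.$$

Some diagonal entry of $\Sigma(W)$ is therefore at least $c$. Retain the corresponding branch and close the slab with (13). The resulting cost satisfies Assumptions 1 and 2, and by (14) and (16) the error at $\bar t_n$ is at least $c\Gamma$.

This happens infinitely often, and $\Gamma$ is a constant multiple of the $m$-th term of $\Phi^-$. If $p\ge s$, every $m<s$ is available. If $p<s$, then $\Phi^-\le C\tau_0^s$ and $m=0$ suffices. ∎

The factor $\ell$ in Theorem 1 came from solving each finite-difference point to high accuracy. We now show that it is necessary. The small errors that remain in many directions can conceal a large error in a single direction.

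**Theorem 3.** If $\kappa\le e^{\sqrt p}$, then $\mathcal E\ge c\,\Phi$.

*Proof.* Theorem 2 gives $\mathcal E\ge c\Phi_0$, and $\Phi\le C\Phi_0$ when $p$ is bounded in terms of $k,s$. We may thus assume that $p\ge p_0(k,s)$ is large. Fix $1\le m<s$, take $\ell'=\ell$, and consider a good round.

*Step 1: choosing the branch.* Simulate the tree only up to time $\bar t_n-T_0$, so that $u_0$ has had no effect. Let $\Sigma_1$ be the current matrix $\Sigma(W)$, and put $\sigma(\theta)^2=\varphi(\theta)^\top\Sigma_1\varphi(\theta)$. Let $\Theta_1$ be the set of at most $3Q$ parameters called so far in this slab.

By (10), (11), and (17), $\log\det\Sigma_1\ge-CN(1+\gamma\ell)$. Hence at most $4CN(1+\gamma\ell)/\log p$ eigenvalues of $\Sigma_1$ are below $p^{-1/4}$. Choose $\gamma=\gamma(k,s)$ small and then $p_0$ large, so that this number is at most $N/2$. The orthogonal projector $\Pi$ onto the remaining eigenspaces satisfies

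$$\operatorname{tr}\Pi\ge N/2,\qquad \|\Pi\varphi(\theta)\|\le p^{1/8}\sigma(\theta).$$

By averaging, there are coordinate vectors $u_1,\dots,u_{m-1}$ for which the isometry $Yv=v\otimes u_1\otimes\dots\otimes u_{m-1}$ satisfies $\operatorname{tr}(Y^\top\Pi Y)\ge d/2$. Retain this branch.

Let $v$ be uniform on $\{\pm d^{-1/2}\}^d$. The variable $\|\Pi Yv\|^2\in[0,1]$ has mean at least $1/2$, so it is at least $1/4$ with probability at least $1/3$. For each fixed $a\in\mathbb R^d$, Hoeffding's inequality [9] gives

$$\Pr\big(|\langle v,a\rangle|>p^{-1/5}\|a\|\big)\le2\exp(-dp^{-2/5}/2).$$

Apply this to $a=Y^\top\Pi\varphi(\vartheta)$ for each $\vartheta\in\Theta_1$. Since $dp^{-2/5}\ge cp^{3/5}$ and $\log Q\le C\sqrt p$, the total failure probability is below $1/3$ for large $p_0$.

We can therefore choose $u_0=v$ so that the function $\psi(\theta)=\langle\Pi Yv,\varphi(\theta)\rangle$ satisfies

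$$\psi(\theta(\bar t_n))\ge\Gamma/4,\qquad |\psi(\vartheta)|\le p^{-3/40}\sigma(\vartheta)\quad(\vartheta\in\Theta_1). \tag{18}$$

*Step 2: the last calls.* At most $q=\lceil\sqrt\kappa\rceil+1$ calls remain up to time $\bar t_n$. Lemma 4 in the appendix provides a unit vector $\zeta\in\mathcal H_1$ and nested finite-dimensional spaces $V_i$. With $b=H\zeta$, they satisfy

$$\|b\|\le8\mu,\qquad b\in V_0,\qquad HV_i\subset V_{i+1},\qquad \operatorname{dist}(\zeta,V_q)\ge c.$$

Continue the oracle on $\mathcal H_N\oplus\mathcal H_1$, with $H$ acting on both summands. After $i$ further calls, $U$ is defined on $W\oplus V_i$. Answer calls with $\vartheta\in\Theta_1$ by (12). For all other calls, subtract $\psi(\vartheta)Ub$ from (12). Register the output at $\bar t_n$, extend $U$ to the whole direct sum, and define $\mathbf H$ and $g_0$ as before. Set

$$g(\theta)=g_0(\theta)+\psi(\theta)U\zeta.$$

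The map $g$ is $\varphi$ followed by a linear map of norm at most $2$, so it satisfies Assumption 2. By (18), the distance from the output to $g(\theta(\bar t_n))$ is at least $\frac\Gamma4\operatorname{dist}(\zeta,V_q)\ge c\Phi_m$.

*Step 3: closing the slab.* We must find a cost with solution map $g$ that explains all the answers. The quadratic

$$F(x,\theta)=\tfrac12\langle x-g(\theta),\mathbf H(x-g(\theta))\rangle$$

explains them except at those $\vartheta\in\Theta_1$ with $\psi(\vartheta)\ne0$. At these parameters the answers are gradients of (13).

Let $\Sigma_2$ be the final matrix $\Sigma(W)$. We have $\Sigma_2\preceq\Sigma_1$, and (11) gives $\det\Sigma_2\ge\rho^{2q}\det\Sigma_1$. The eigenvalues of $\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}$ are thus at most $1$ and have product at least $\rho^{2q}$. It follows that $\Sigma_2\succeq\rho^{2q}\Sigma_1$.

Fix an exceptional $\vartheta$ and put $r=\rho^q\sigma(\vartheta)>0$. By (14), every registered vector is at distance at least $r$ from $g_0(\vartheta)$. Writing $\tilde x=x-g_0(\theta)$, define

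$$F_\vartheta(x,\theta)=\tfrac12\langle\tilde x,\mathbf H\tilde x\rangle-\psi(\theta)\langle Ub,\tilde x\rangle\,\chi(\|\tilde x\|/r).$$

At $\theta=\vartheta$, this function agrees with (13) near every registered vector.

For $\theta$ near $\vartheta$, (10) and (18) give $|\psi(\theta)|\le Cp^{-3/40}r$. The Hessian in $x$ of the second term then has norm at most $C|\psi(\theta)|\,\|b\|/r\le\mu$ for large $p_0$. Hence $F_\vartheta$ satisfies Assumption 1 there. On the ball $\|\tilde x\|<r/2$, its gradient is $\mathbf H(x-g(\theta))$. This ball contains $g(\theta)$, which is therefore the minimizer.

Choose disjoint small neighborhoods of the finitely many exceptional parameters, each containing no other called parameter. A smooth partition of unity in $\theta$ gives a cost $f_n$ equal to $F_\vartheta$ at each exceptional $\vartheta$ and to $F$ outside these neighborhoods. Convex combinations preserve Assumption 1 and the common minimizer $g(\theta)$. Closing the slab with $f_n$ yields an error of at least $c\Phi_m$ in every good round. ∎

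Finally, we consider algorithms that only extrapolate in time. Call an algorithm an *extrapolation method* if, for some fixed window length, every $\vartheta_i$ is a past measurement or an affine combination of the measurements in the latest window.

**Proposition 1.** For $p\ge2$, the minimax error over extrapolation methods lies between constant multiples of $\varepsilon+\tau_0^{\min\{k,s\}}$.

*Proof.* Level 0 alone, with $A_1=0$, is an extrapolation method. Step 3 of Theorem 1 with $E_1\le1$ gives the upper bound. Theorem 2 gives the lower bound $c(\varepsilon+\tau_0^s)$.

For the term $\tau_0^k$, use the construction of Section V-B with $m=d=1$, $T_0=\tau_0$, and $T_1=1$. Keep $\eta_0=0$, and answer calls in unused slabs with the gradient of $\mu\|x\|^2$. After one window, all new calls in unused slabs have $\eta_0=0$. We therefore reach a time $\bar t_n-T_0$ at which all calls in slab $n$ have had $\varphi=0$.

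Start the oracle of this slab with $J$ containing the points of those calls, and follow (15). At $\bar t_n$ we have $\dim W\le\sqrt\kappa+2$. Register the output and close the slab with (13). By (11), (14), and (16), the error is at least $\rho^{\dim W}\Gamma\ge c\tau_0^k$. Repeating this indefinitely proves the claim. ∎

## VI. The Minimax Tracking Error

Theorems 1–3 together give our main result.

**Theorem 4.** There are constants $c,C>0$, depending only on $k$ and $s$, such that

$$c(\varepsilon+\Phi^-)\le\mathcal E\le C(\varepsilon+\Phi).$$

If $\kappa\le e^{\sqrt p}$, then, up to such constants,

$$\mathcal E\ \asymp\ \varepsilon+\max_{0\le m<s}\ \tau_m^{\,s-m}\prod_{j<m}\tau_j^{\,k}.$$

When $\kappa>e^{\sqrt p}$ we have $\ell\le1+2\log\log\kappa$, and the two bounds differ by at most $C\ell^C$. In particular, they match up to constants if either $p$ or $\kappa$ is fixed. We describe three consequences, taking $\varepsilon=0$ and $\kappa\le e^{\sqrt p}$.

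*Lipschitz parameters.* For $k=1$, we have $\Phi=\tau_0\tau_1\cdots\tau_{s-1}$. As long as $\tau_{s-1}<1$,

$$\mathcal E\asymp(h\sqrt\kappa)^s\,p^{s(s-1)/2}\,\ell^{\,s-1}.$$

The order in $h$ is $s$, whereas extrapolation methods have order one.

*When time derivatives suffice.* If $k\ge s$, then $\Phi=\tau_0^s$ and extrapolation is optimal. If $k<s$, then

$$\tau_1^{s-1}\tau_0^k\le\Phi\le\tau_1\tau_0^k.$$

In this case extrapolation is optimal up to constants exactly when $h\sqrt\kappa\,p\ell$ is bounded away from zero.

*Using both kinds of smoothness.* Time derivatives can remove the dependence on the number of parameters. For $k=2$ and $s=3$, the regimes are as follows.

| Number of parameters | Minimax error |
|---|---|
| $p\ell\le\tau_0^{-1/2}$ | $\tau_0^3$ |
| $\tau_0^{-1/2}\le p\ell\le\tau_0^{-1}$ | $\tau_0^4(p\ell)^2$ |
| $p\ell\ge\tau_0^{-1}$ | $\tau_0^2$ |

## VII. Conclusions

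We have determined how accurately a time-varying minimizer can be tracked when the parameter is measured and gradient evaluations take time. The smoothness of the solution map sets the order of the error. The smoothness of the trajectory sets how many parameters can be handled at that order. A multirate cascade of derivative estimators attains this limit, with a constant noise gain and in closed loop.

The logarithmic factor remains undetermined when $\kappa>e^{\sqrt p}$, and our lower bounds are proved only for deterministic algorithms. The cascade also stores tensors with up to $p^{s-1}$ vector entries, and we do not know the best error under a limit on memory.

## Appendix

The first lemma is a form of the classical determinant formula for the characteristic function of a contraction [19]. We include a direct proof.

**Lemma 3.** Every admissible $W$ satisfies $\det\Sigma(W)=\rho^{2\dim W}$.

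*Proof.* Let $Z:W\to W$ be the restriction of $S^*$, and let $O:W\to\mathbb R^N$ return the entry of index $0$. Then $Z$ is nilpotent and $Z^*Z+O^*O=I$. The restriction of $K^*$ to $W$ is

$$X=\sqrt{1-\rho^2}\,O(I-\rho Z)^{-1},$$

and $\Sigma(W)=I-XX^*$. Using $\det(I-XX^*)=\det(I-X^*X)$ and $\det(I-\rho Z)=1$, we obtain

$$\begin{aligned}\det\Sigma(W)&=\det\big[(I-\rho Z)^*(I-\rho Z)-(1-\rho^2)(I-Z^*Z)\big]\\&=\det\big[(\rho I-Z)^*(\rho I-Z)\big]=\rho^{2\dim W}.\end{aligned}$$

∎

**Lemma 4.** Let $\zeta\in\mathcal H_1$ be the unit vector along $w=((j+1)\rho^j)_{j\ge0}$. Let $b=H\zeta$ and $V_i=\operatorname{span}\{b,e_0,\dots,e_{i-1}\}$, where $(e_j)$ is the standard basis. Then $\|b\|\le8\mu$, $HV_i\subset V_{i+1}$, and

$$\operatorname{dist}(\zeta,V_i)^2=\frac{\rho^{2i+2}}{1+\rho^2}.$$

*Proof.* We have $\|w\|^2=(1+\rho^2)/(1-\rho^2)^3$, and (10) gives $(Hw)_j=\beta(1-\rho^2)\rho^{j-1}$. Therefore

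$$\|b\|\le\frac{\beta(1-\rho^2)^2}{\rho}=(1+\rho)^2(\alpha-2\beta)\le8\mu.$$

Since $b$ is a multiple of $(\rho^j)_j$, the vector $Hb$ is a multiple of $e_0$. As $H$ is tridiagonal, $HV_i\subset V_{i+1}$. Finally, the formula for the variance of a geometric distribution gives

$$\operatorname{dist}(w,V_i)^2=\min_{\lambda\in\mathbb R}\sum_{j\ge i}(j-\lambda)^2\rho^{2j}=\frac{\rho^{2i+2}}{(1-\rho^2)^3}.$$

Dividing by $\|w\|^2$ proves the claim. ∎

## References

[1] N. Bastianello, R. Carli, and A. Simonetto. Extrapolation-based prediction-correction methods for time-varying convex optimization. *Signal Processing*, 210:109089, 2023.

[2] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1):183–202, 2009.

[3] G. Bianchin and B. Van Scoy. The internal model principle of time-varying optimization. arXiv:2407.08037, 2024.

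[4] H. G. Bock, M. Diehl, E. A. Kostina, and J. P. Schlöder. Constrained optimal feedback control of systems governed by large differential algebraic equations. In *Real-Time PDE-Constrained Optimization*. SIAM, 2007.

[5] M. Diehl, H. G. Bock, and J. P. Schlöder. A real-time iteration scheme for nonlinear optimization in optimal feedback control. *SIAM Journal on Control and Optimization*, 43(5):1714–1736, 2005.

[6] N. Doikov, E. M. Chayti, and M. Jaggi. Second-order optimization with lazy Hessians. In *International Conference on Machine Learning*, 2023.

[7] N. Doikov and G. N. Grapiglia. On the complexity of lower-order implementations of higher-order methods. arXiv:2510.07992, 2025.

[8] J. Frey, A. Nurkanović, and M. Diehl. Advanced-step real-time iterations with four levels: New error bounds and fast implementation in acados. arXiv:2403.07101, 2024.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

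[10] T. Kamijima, N. Marumo, and A. Takeda. A simple yet highly accurate prediction-correction algorithm for time-varying optimization. arXiv:2504.05798, 2025.

[11] Z. Li and Y. Song. Higher-order equilibrium tracking for EM-compressible online estimation. arXiv:2605.08864, 2026.

[12] L. Madden, S. Becker, and E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. arXiv:2003.02400, 2020.

[13] M. Marchi, J. Bunton, J. P. Silvestre, and P. Tabuada. A framework for time-varying optimization via derivative estimation. In *European Control Conference*, pages 2730–2735, 2024.

[14] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[16] A. Y. Popkov. Gradient methods for nonstationary unconstrained optimization problems. *Automation and Remote Control*, 66:883–891, 2005.

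[17] A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, and G. B. Giannakis. Time-varying convex optimization: Time-structured algorithms and applications. *Proceedings of the IEEE*, 108(11):2032–2048, 2020.

[18] A. Simonetto, A. Mokhtari, A. Koppel, G. Leus, and A. Ribeiro. A class of prediction-correction methods for time-varying convex optimization. *IEEE Transactions on Signal Processing*, 64(17):4576–4591, 2016.

[19] B. Sz.-Nagy and C. Foias. *Harmonic Analysis of Operators on Hilbert Space*. North-Holland, 1970.

[20] B. Van Scoy and G. Bianchin. Temporal variabilities limit convergence rates in gradient-based online optimization. arXiv:2510.12512, 2025.

[21] V. M. Zavala and L. T. Biegler. The advanced-step NMPC controller: Optimality, stability and robustness. *Automatica*, 45(1):86–93, 2009.
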